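# How Much Does the Uncertainty Objective Add to In-Context Learning? A Sharp $T^{-2/3}$ Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear regression is the standard testbed for asking whether an in-context learner uses its training prior. Liu, Cai, Chen and Li (2024) propose predicting the conditional variance along with the conditional mean, in order to separate learners that know the prior from learners that do not. We determine the largest separation that this second objective can give. We compare the Bayes-optimal predictor with rules that are told its mean predictions along the prompt but do not know the prior. For Gaussian covariates, bounded signal-to-noise ratio and $T$ positions, the minimax gap in average risk, over all priors and dimensions, is $\Theta(T^{-2/3})$, with no logarithmic factors. The conjugate prior of Liu et al. gives only $\mathcal O(1/t)$ at position $t$. Our lower bound uses priors built from superposition codes, and holds even when the noise level is known. The matching rule reads one bit of each residual, and also applies to imperfect mean predictors.

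## 1 Introduction

A Transformer pretrained on regression tasks can predict new labels from the examples in its prompt (Garg et al., 2022). A basic question about this in-context learning (ICL) ability is how much comes from the prompt and how much from knowledge of the training distribution. Liu et al. (2024) approach it by training a second output that predicts uncertainty. They argue in their Section 2.1 that, with fewer examples than dimensions, the optimal uncertainty cannot be obtained from the examples alone. They do not quantify the resulting separation.

This work asks how far that separation can be improved by choosing the prior. The optimal mean already depends on the prior. To isolate what the second objective adds, we give the competing algorithm the optimal means for free.

We make two contributions.

\- We construct priors under which every such algorithm loses $\Omega(T^{-2/3})$ in average risk, provided the dimension is $d\gtrsim T^{5/3}$ (Theorem 4.1). The total loss over the prompt is then polynomial in $T$. Under the prior of Liu et al. it grows only logarithmically, in every dimension (Example 2.2).

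\- We prove that no bounded prior gives more (Theorem 3.1). One prior-free rule turns any mean predictor with excess squared error $\mathcal E$ into a mean-and-variance predictor with excess risk $\mathcal O\big(\mathcal E+(\min\{d,T\}^{1/3}+\log T)/T\big)$.

Further literature is reviewed in Appendix A.

## 2 Problem Setup

A task $(w,\sigma)$ is drawn from a prior $\pi$. It generates
$$y_t=w^\top x_t+\sigma\epsilon_t,\qquad x_t\sim\mathcal N(0,I_d),\quad \epsilon_t\sim\mathcal N(0,1),$$
with all covariates and noises independent of each other and of the task. Let $\Pi_d$ be the set of all priors supported on $\{\|w\|\le1,\ 1\le\sigma\le2\}$. The prompt at position $t$ is $H_t=(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t)$, and the context window covers it. Following Liu et al., predictions $(\hat y_t,\hat\sigma_t)$ computed from $H_t$ have risk
$$R(\hat y,\hat\sigma)=\frac1T\sum_{t=1}^T\mathbb E\Big[\log\hat\sigma_t+\frac{(y_t-\hat y_t)^2}{2\hat\sigma_t^2}\Big].$$

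Let $\mathcal F_t$ be generated by the first $t-1$ examples, and put
$$w_t=\mathbb E[w\mid\mathcal F_t],\qquad \Sigma_t=\operatorname{Cov}(w\mid\mathcal F_t),\qquad v_t=\sigma^2+\|w-w_t\|^2 .$$
For $\pi\in\Pi_d$ we have $v_t\in[1,8]$. The Bayes-optimal predictor is
$$y_t^*=w_t^\top x_t,\qquad \sigma_t^{*2}=\mathbb E[\sigma^2\mid\mathcal F_t]+x_t^\top\Sigma_tx_t .$$
Write $R^*$ for its risk and $\phi(r)=r-1-\log r\ge0$. Conditioning on $H_t$ gives
$$R(\hat y,\hat\sigma)-R^*=\frac1{2T}\sum_{t=1}^T\mathbb E\Big[\phi\Big(\frac{\sigma_t^{*2}}{\hat\sigma_t^2}\Big)+\frac{(\hat y_t-y_t^*)^2}{\hat\sigma_t^2}\Big].\tag{1}$$
Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Definition 2.1 (Variance rule).** A variance rule $\mathcal A$ is a sequence of measurable maps $\hat\sigma_t=\mathcal A_t(H_t,\hat y_1,\dots,\hat y_t)>0$. It may depend on $d$ and $T$, but not on $\pi$. The separation given by the uncertainty objective is
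$$\operatorname{Gap}(d,T)=\inf_{\mathcal A}\sup_{\pi\in\Pi_d}\big[R(y^*,\mathcal A)-R^*\big].$$

### 2.1 Motivation for the comparison with variance rules

The values $\hat y_1,\dots,\hat y_t$ are what a causal Transformer trained only on the mean produces in one forward pass. A variance rule is any post-processing of these outputs and the prompt, such as a running average of squared residuals. Thus $\operatorname{Gap}(d,T)$ is the worst-case advantage of a perfect uncertainty output over the best post-processing of a perfect mean output.

For the prior used by Liu et al., this advantage is small even when $t<d$.

**Example 2.2 (Conjugate priors).** Let $w\mid\sigma\sim\mathcal N(\bar w,\sigma^2I_d)$, where $\bar w$ and the law of $\sigma$ are unknown and $\mathbb E\sigma^2<\infty$. Put $k_t=1+x_t^\top(I_d+\sum_{s<t}x_sx_s^\top)^{-1}x_t$. Then $\sigma_t^{*2}=k_t\,\mathbb E[\sigma^2\mid H_t]$. Given $\sigma$, the standardized residuals $(y_s-y_s^*)/\sqrt{k_s}$ are i.i.d. $\mathcal N(0,\sigma^2)$. For $t\ge4$ take
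$$\hat\sigma_t^2=\frac{k_t}{t-3}\sum_{s<t}\frac{(y_s-y_s^*)^2}{k_s}.$$
By convexity of $\phi$, the excess risk at position $t$ is at most
$$\tfrac12\mathbb E\,\phi\Big(\frac{t-3}{\chi^2_{t-1}}\Big)=\tfrac12\mathbb E\log\frac{\chi^2_{t-1}}{t-3}\le\frac1{t-3}.$$
These terms sum to $\mathcal O(\log T)$, whatever $d$ is.

## 3 Uncertainty Quantification without the Prior

We first limit the separation that any prior in $\Pi_d$ can give. For a mean predictor $\hat y$, let $e_t=\mathbb E(\hat y_t-y_t^*)^2$. Then $\mathcal E=T^{-1}\sum_te_t$ is its excess squared-error risk.

**Theorem 3.1.** For all $d,T\ge1$ there is a variance rule $\mathcal A$ such that, for every $\pi\in\Pi_d$ and every mean predictor $\hat y$,
$$R(\hat y,\mathcal A)-R^*\le C\Big(\mathcal E+\frac{\min\{d,T\}^{1/3}+\log T}{T}\Big).$$
At position $t$ the rule uses only the bits $\mathbf 1\{|y_s-\hat y_s|\le1\}$, $s<t$.

**Proof sketch.** First, ignoring the query $x_t$ costs only a constant in total (Lemma C.1), so it suffices to track $v_t$. Second, although only the expectation of $v_t$ is monotone, its realized path is close to a sequence of bounded variation. The difference consists of about $T^{1/4}$ jumps and a remainder of total squared size $T^{1/4}$ (Lemma C.3). Third, exponential weights over such sequences has total error $\mathcal O(T^{1/3})$. Logarithms enter only through the $T^{1/4}$ terms. Restarting on dyadic intervals gives the dependence on $d$. The full proof is in Appendix B.1.

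## 4 Priors with the Largest Separation

Our main result shows that the dimension-free rate in Theorem 3.1 is attained.

**Theorem 4.1.** Let $T\ge C$ and $d\ge CT^{5/3}$. For every variance rule $\mathcal A$ there is a prior $\pi\in\Pi_d$, uniform on a finite pool of tasks with $\sigma=1$, such that
$$R(y^*,\mathcal A)-R^*\ge c\,T^{-2/3}.$$
Consequently $\operatorname{Gap}(d,T)=\Theta(T^{-2/3})$ in this range, and $\sup_d\operatorname{Gap}(d,T)=\Theta(T^{-2/3})$.

**Proof sketch.** The weight vector is a sum of about $T^{1/3}$ codewords, each of squared norm about $\delta$. The Bayes predictor decodes them one after another, so its variance descends a staircase with steps of height $\delta$. The codebook sizes decide whether each step comes early or late.

Three time scales are involved. A codebook fixes the position of its step to within $\sqrt{T/\delta}$ examples (Lemma C.4). A variance rule needs $\delta^{-2}$ examples to notice a step (Lemma C.5). The bound on $\|w\|$ allows one step per $T\delta$ examples. All three agree at $\delta\asymp T^{-1/3}$. There the rule misses by order $\delta$ at a constant fraction of positions, and loses order $\delta^2$ at each. The full proof is in Appendix B.2.

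**Comparison with previous results.** The exponent $1/3$ is familiar from forecasting monotone sequences and sequences of bounded variation (Kotłowski et al., 2016; Baby and Wang, 2019). Neither theorem follows from that work. Its lower bounds choose the sequence freely. Ours must be the posterior variance of an actual prior, and must stay hidden from an observer who sees the covariates and the exact posterior means. Its upper bounds assume a variation budget, whereas here the regularity of the path has to be proved for every prior.

Dicker (2014) and Kong and Valiant (2018) show that the noise level can be estimated with far fewer examples than dimensions. Theorem 4.1 holds with $\sigma$ known, so the separation lies entirely in the epistemic part of the variance. To our knowledge, no earlier work gives a rate for this separation.

**Extension to rules that query the mean predictor.** The restriction to one forward pass matters. A rule that may evaluate the Bayes mean at other queries learns $w_t$, and can use the identity
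$$\mathbb E[v_t\mid\mathcal F_t]=\mathbb E[\sigma^2+\|w\|^2\mid\mathcal F_t]-\|w_t\|^2 .$$
The average of $y_1^2,\dots,y_{t-1}^2$ estimates the first term with mean squared error at most $50/(t-1)$. After clipping to $[1,8]$, inequality (2) below and Lemma C.1 give excess risk $\mathcal O(\log T/T)$. So the polynomial separation comes from the difficulty of following one number, $\|w_t\|^2$, through the outputs.

## 5 Conclusion and Limitations

The uncertainty objective can separate a Bayesian predictor from prior-free post-processing of its means by order $T^{1/3}$ in total loss. No prior in $\Pi_d$ gives more, and the conjugate prior of Liu et al. gives much less.

Several limitations remain. First, the bounds match only for $d\gtrsim T^{5/3}$. Applying Theorem 4.1 to an initial segment gives a total gap of at least $c\min\{T^{1/3},d^{1/5}\}$ for large $d$ and $T$, so the exponent of $d$ lies between $1/5$ and $1/3$. Second, we assume isotropic Gaussian covariates, bounded signal-to-noise ratio and an untruncated context. Third, the results are statistical. The hard priors have exponentially many tasks, and we claim neither that a small Transformer represents their Bayes predictors nor that our rule is computationally efficient.

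## A Related Works

**Bayesian Analyses of In-Context Learning.** Jeon et al. (2024) and Wakayama and Suzuki (2025) bound the error of in-context predictors in terms of the pretraining data. Kang et al. (2026) show that Transformers can approximate posterior predictive distributions. These works study how to reach the Bayes predictor. We study how much its variance adds once its means are available.

**Uncertainty from a Mean Predictor.** Manor and Michaeli (2024) recover posterior moments by differentiating a denoiser with known noise level. Jordahn et al. (2026) fit a variance output to a frozen network on held-out data. The first approach needs further evaluations of the predictor, and the second needs further data from the training distribution. A variance rule has neither.

**Codes and Phase Transitions in Regression.** Superposition coding is due to Cover (1972), and Joseph and Barron (2012) develop its regression form. Staircase-shaped estimation errors for such codes appear in Merhav et al. (2010) and Bustin and Shamai (2013). A single step is the all-or-nothing transition studied by Reeves et al. (2019), and its width reflects channel dispersion (Polyanskiy et al., 2010). We use these ideas with a growing number of steps, spaced a constant multiple of that width apart. Lemma C.1 is a version of the weak decoupling estimate of Reeves and Pfister (2016).

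## B Proofs of the Main Results

### B.1 Proof of Theorem 3.1

*Reduction to tracking $v_t$.* We have $\phi(a/b)\le(a-b)^2/(ab)$. Given $\mathcal F_t$, the variable $\sigma_t^{*2}\ge1$ has mean $\mathbb E[v_t\mid\mathcal F_t]$ and variance $2\|\Sigma_t\|_F^2$. Hence every $\mathcal F_t$-measurable $\hat\sigma_t\ge1$ satisfies
$$\mathbb E\,\phi(\sigma_t^{*2}/\hat\sigma_t^2)\le2\,\mathbb E\|\Sigma_t\|_F^2+\mathbb E\big(\hat\sigma_t^2-\mathbb E[v_t\mid\mathcal F_t]\big)^2.\tag{2}$$
The last term is at most $\mathbb E(\hat\sigma_t^2-v_t)^2$. By (1) and Lemma C.1, it suffices to find a rule with $\hat\sigma_t^2\in[1,8]$ and
$$\sum_{t\le T}\mathbb E(\hat\sigma_t^2-v_t)^2\le C\Big(\sum_{t\le T}e_t+\min\{d,T\}^{1/3}+\log T\Big).\tag{3}$$

*The rule.* Let $B_t=\mathbf 1\{|y_t-\hat y_t|\le1\}$ and $p_t=\mathbb E[B_t\mid\mathcal F_t,w,\sigma]$. Let $h(v)=\mathbb P(|\mathcal N(0,v)|\le1)$, which is bi-Lipschitz on $[1,8]$.

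Given $(\mathcal F_t,w,\sigma)$, the residual $y_t-y_t^*$ is $\mathcal N(0,v_t)$. The map $z\mapsto\mathbb P(|z+\sigma\epsilon_t|\le1)$ is 1-Lipschitz for each $\sigma\ge1$. Therefore $\mathbb E(p_t-h(v_t))^2\le e_t$.

Take a countable family of sequences $a$ on an interval $I$, with code lengths $L(a)$ satisfying $\sum_ae^{-L(a)}\le1$. Clip each sequence to $[1,8]$, apply $h$, and run the forecaster $\hat p_t$ of Lemma D.1. Output $\hat\sigma_t^2=h^{-1}(\hat p_t)$. That lemma gives
$$\sum_{t\in I}\mathbb E(\hat\sigma_t^2-v_t)^2\le C\sum_{t\in I}e_t+C\,\mathbb E\inf_a\Big\{\sum_{t\in I}(a_t-v_t)^2+L(a)\Big\}.\tag{4}$$
We run this construction separately on each of the intervals below.

*Dyadic intervals.* Let $I=\{N,\dots,2N-1\}$, where $N\le\min\{T,d^2\}$ is a power of two. If $I$ extends past $T$, continue the sequence with $\hat y_t=y_t^*$. Put $V=\min\{1,C_0d/N\}$, with $C_0$ from Lemma C.2. Then $\mathbb E\operatorname{tr}\Sigma_N\le V$ and $A:=NV^2\ge1$.

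For each integer $k\ge1$, consider the sequences on $I$ that start at zero and have total variation at most $kV$. Each is a difference of two nondecreasing sequences in $[0,kV]$. By Lemma D.2, they have a net of squared Euclidean radius $A^{1/3}$ and log-size at most $CkV\sqrt N/A^{1/6}=CkA^{1/3}$.

Our family consists of the sums of an element of this net and a sequence with $k'$ constant pieces and values in $[-16,16]\cap N^{-1}\mathbb Z$, over all $k,k'\ge1$. There are at most $(33N^2)^{k'}$ sequences of the second kind. So $L=C(kA^{1/3}+k'\log 2N)$ is a valid code length.

Apply Lemma C.3. Approximate $v'$ from the net with the smallest admissible $k$, for which $\mathbb Ek\le10$, and round $v''$. The expected infimum in (4) is then at most
$$C(A^{1/3}+A^{1/4}\log2N)\le C(A^{1/3}+\log^42N),$$
by Young's inequality. Since $A^{1/3}\le C\min\{N^{1/3},d^{2/3}N^{-1/3}\}$, these bounds sum over $N$ to at most
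$$C\big(\min\{d,T\}^{1/3}+\log^5(2\min\{d,T\})\big)\le C\min\{d,T\}^{1/3}.$$

*The remaining positions.* These all satisfy $t>d^2$. Use constant sequences on a grid of mesh $1/T$ in $[1,8]$, with $L=\log 8T$. Choose the constant nearest to $\sigma^2$. By Lemma C.2, the expected infimum in (4) is at most $C+C\sum_{t>d^2}d^2/t^2+\log8T\le C(1+\log T)$. This proves (3). ∎

### B.2 Proof of Theorem 4.1

*Parameters.* We choose a small constant $\kappa\in(0,1)$, then a small constant $\beta>0$, and then take $T$ large. Set
$$J=\lfloor\beta T^{1/3}\rfloor,\quad \Delta=\Big\lfloor\frac T{5J}\Big\rfloor,\quad \delta=\kappa\sqrt{J/T},\quad \eta=\frac\delta{100},\quad \Lambda=\frac{\delta\Delta^2}T .$$
Then $\Delta\ge T/(10J)$, $J\delta\le\beta^{3/2}$ and $\Lambda\ge\kappa/(100\beta^{3/2})$. The constant $\kappa$ is fixed in Lemma C.5. We choose $\beta$ so that $J\delta\le1/4$ and $\Lambda\ge\Lambda_0$, a large absolute constant. Note that $\delta\Delta\to\infty$ with $T$.

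*A random prior.* Draw $\omega$ uniformly from $\{0,1\}^J$. For $j\le J$ put
$$n_j=(5j-4+3\omega_j)\Delta,\qquad r_j=\frac12\log\Big(1+\frac{\delta}{1+(J-j)\delta}\Big),\qquad M_j=\lceil e^{n_jr_j}\rceil .$$
We have $\delta/3\le r_j\le\delta/2$, $n_{j+1}-n_j\ge2\Delta$ and $\prod_jM_j\le e^T$.

Let $G$ have independent $\mathcal N(0,I_d/d)$ columns: one column $g_0$, and a block $g_{j,1},\dots,g_{j,M_j}$ for each $j$. Under the prior $\pi_{\omega,G}$, set $\sigma=1$ and
$$w=Gb=\tfrac12g_0+\sqrt\delta\sum_{j\le J}g_{j,i_j},$$
where the indices $i_j\in\{1,\dots,M_j\}$ are independent and uniform. The coefficient vector $b$ satisfies $\|b\|^2=1/4+J\delta\le1/2$. Let $b_t$ be its posterior mean under this prior after $t-1$ examples, so that $w_t=Gb_t$.

Let $X$ have rows $x_1^\top,\dots,x_T^\top$, and put $K=XX^\top/d$. Call $X$ *good* if $\|K-I\|_{\rm op}\le\eta$. Call $G$ *good* if $|\langle Gb,Gb'\rangle-\langle b,b'\rangle|\le\eta$ for all possible values $b,b'$. If $G$ is good, then $\pi_{\omega,G}\in\Pi_d$.

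We use the bound $\mathbb P(|\chi_d^2/d-1|>s)\le2e^{-ds^2/8}$ for $s<1$. For $X$, take a union bound over a $1/4$-net of the unit sphere of $\mathbb R^T$. For $G$, take one over the vectors $b\pm b'$. Each matrix is then good with probability at least $1-e^{-T}$ once $d\ge CT/\eta^2$. This is the condition $d\ge CT^{5/3}$.

*The rule cannot locate the steps.* Position $t$ is in *epoch* $j$ if $5(j-1)\Delta\le t-1<5j\Delta$. It is a *middle* position of that epoch if $(5j-3)\Delta\le t-1<(5j-2)\Delta$. At such a position define
$$s_t=1+(J-j+\omega_j)\delta\in[1,2].$$
Let $\tilde s_t$ be the rule's output $\hat\sigma_t^2$ clipped to $[1,2]$.

Fix a good $X$. Let $q_j$ be the smallest error probability for guessing $\omega_j$ from $O=(y_t,y_t^*)_{t\le5J\Delta}$. Rounding $\tilde s_t$ to the nearer of the two possible values of $s_t$ gives such a guess. Hence $\mathbb E[(\tilde s_t-s_t)^2\mid X]\ge q_j\delta^2/4$. By Lemma C.5, the average of these errors over the $J\Delta$ middle positions is at least $\delta^2/16$.

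Now let $X$ be random, and write
$$\|Y\|_*^2=\frac1{J\Delta}\sum_{t\text{ middle}}\mathbb E\big[Y_t^2\,\mathbf 1\{X,G\text{ good}\}\big].$$
Since $|\tilde s_t-s_t|\le1$ and the bad events have total probability at most $2e^{-T}$,
$$\|\tilde s-s\|_*\ge\delta/5.\tag{5}$$

*The Bayes variance follows the steps.* For good $G$, bilinearity shows that $\operatorname{tr}\Sigma_t$ is within $2\eta$ of $\|b\|^2-\|b_t\|^2$. Inequality (9) of Lemma C.4 then gives $\|1+\operatorname{tr}\Sigma-s\|_*\le3\delta/100$.

Applying Lemma C.1 to each prior with good $G$ gives
$$\|\sigma^{*2}-1-\operatorname{tr}\Sigma\|_*^2\le\frac{14}{J\Delta}=o(\delta^2).$$
Clipping $\sigma_t^{*2}$ at $2$ moves it no farther from $s_t$. With (5), we obtain
$$\|\tilde s-\min\{\sigma^{*2},2\}\|_*\ge\delta/10 .$$

Finally, $\phi(e^u)\ge c\min\{u^2,1\}$, and clipping is a contraction on the logarithmic scale. Therefore
$$\phi(\sigma_t^{*2}/\hat\sigma_t^2)\ge c\big(\tilde s_t-\min\{\sigma_t^{*2},2\}\big)^2 .$$
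By (1), the excess risk averaged over $\omega$ and good $G$ is at least $cJ\Delta\delta^2/T\ge cT^{-2/3}$. Some prior $\pi_{\omega,G}\in\Pi_d$ attains this bound. The statements about $\operatorname{Gap}$ follow from Theorem 3.1 with $\mathcal E=0$. ∎

## C Proofs of Lemmas

### C.1 The Path of the Posterior Error

In this subsection $\pi\in\Pi_d$. The sequence $w_t$ is a martingale, so
$$\sum_{t\ge s}\mathbb E\|w_{t+1}-w_t\|^2\le\mathbb E\operatorname{tr}\Sigma_s\le1.\tag{6}$$

**Lemma C.1 (Decoupling).** For every $s$, $\ \sum_{t\ge s}\mathbb E\|\Sigma_t\|_F^2\le7\,\mathbb E\operatorname{tr}\Sigma_s$.

*Proof.* The tower property gives $\mathbb E[(w_{t+1}-w_t)(y_t-y_t^*)\mid H_t]=\Sigma_tx_t$. By Cauchy–Schwarz,
$$\mathbb E\big[\|w_{t+1}-w_t\|^2\mid H_t\big]\ge\frac{\|\Sigma_tx_t\|^2}{4+x_t^\top\Sigma_tx_t}.$$
Averaging over $x_t$, we have $\mathbb E_x\|\Sigma_tx\|^2=\|\Sigma_t\|_F^2$. Since $\operatorname{tr}\Sigma_t\le1$, we also have
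$$\mathbb E_x\big[\|\Sigma_tx\|^2(4+x^\top\Sigma_tx)\big]=(4+\operatorname{tr}\Sigma_t)\|\Sigma_t\|_F^2+2\operatorname{tr}\Sigma_t^3\le7\|\Sigma_t\|_F^2 .$$
A second application of Cauchy–Schwarz gives $\mathbb E[\|w_{t+1}-w_t\|^2\mid\mathcal F_t]\ge\|\Sigma_t\|_F^2/7$. Now use (6). ∎

**Lemma C.2 (Late positions).** There is $C_0\ge1$ with $\mathbb E\|w-w_t\|^4\le(C_0d/t)^2$ for all $t$.

*Proof.* The case $t=1$ is immediate. For $m=t-1\ge1$, let $\tilde w=m^{-1}\sum_{s\le m}y_sx_s$. Given the task, the vectors $y_sx_s-w$ are i.i.d. and centered, and their norms have fourth moment at most $Cd^2$. Expanding the fourth power gives $\mathbb E\|w-\tilde w\|^4\le Cd^2/m^2$. Since $w_t-\tilde w=\mathbb E[w-\tilde w\mid\mathcal F_t]$, Jensen's and Minkowski's inequalities give $\mathbb E\|w-w_t\|^4\le16\,\mathbb E\|w-\tilde w\|^4$. ∎

**Lemma C.3 (Path decomposition).** Suppose $\mathbb E\operatorname{tr}\Sigma_N\le V\le1$ and $A=NV^2\ge1$. On $I=\{N,\dots,2N-1\}$ we can write $v=v'+v''+v'''$, where:

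1. $v'_N=0$, and the expected total variation of $v'$ is at most $9V$;
2. $v''$ takes values in $[-16,16]$, and its expected number of constant pieces is at most $3A^{1/4}$;
3. $\mathbb E\sum_{t\in I}(v_t''')^2\le120A^{1/4}$.

*Proof.* Let $u\le t$ be an $\mathcal F_t$-measurable time, and put $D=w_t-w_u$. Then $v_u-v_t=\|D\|^2+2\langle w-w_t,D\rangle$, so
$$\mathbb E[(v_u-v_t)^2\mid\mathcal F_t]=\|D\|^4+4D^\top\Sigma_tD\le\big(\|D\|^2+2\|\Sigma_t\|_F\big)^2.\tag{7}$$

Let $n=\lceil\sqrt{N/V}\rceil$, which is at most $N$. By Lemma C.1, some residue class $\mathcal R\subset I$ modulo $n$ satisfies $\sum_{u\in\mathcal R}\mathbb E\|\Sigma_u\|_F^2\le7V/n$. Since $|\mathcal R|\le2N/n$, Cauchy–Schwarz gives $\sum_{u\in\mathcal R}\mathbb E\|\Sigma_u\|_F\le\sqrt{14}\,V$. Call $\mathcal R\cup\{N\}$ the grid. It is deterministic.

Put $\theta=VA^{-1/4}$ and define refresh times as follows. The first is $N$. After a refresh at $u$, the next is the first $t>u$ that lies on the grid or satisfies $\|w_t-w_u\|^2>\theta$. Let $g(t)$ be the last grid point, and $u(t)$ the last refresh time, at or before $t$. Set
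$$v'_t=v_{g(t)}-v_N,\qquad v''_t=v_N+v_{u(t)}-v_{g(t)},\qquad v'''_t=v_t-v_{u(t)} .$$

For the first claim, apply (7) to consecutive grid points and use (6). The expected total variation is at most $V+2\sqrt{14}\,V\le9V$.

For the second, the refresh times are stopping times, so the martingale increments between them are orthogonal. By (6), the expected number of refreshes off the grid is at most $V/\theta=A^{1/4}$. The sequence $v''$ equals $v_N$ at each grid point, and stays there until a refresh off the grid. So each such refresh adds at most two pieces.

For the third, $D_t=w_t-w_{u(t)}$ satisfies $\|D_t\|^2\le\theta$ and $\|D_t\|\le2\max_{g(t)\le s\le t}\|w_s-w_{g(t)}\|$. Doob's inequality and (6) give $\sum_t\mathbb E\|D_t\|^2\le16nV$. By (7) and Lemma C.1,
$$\mathbb E\sum_t(v_t''')^2\le32\,\theta nV+56V\le64A^{1/4}+56 .\qquad∎$$

### C.2 Properties of the Superposition Prior

We use the notation of Appendix B.2 and fix a good $X$. Expectations are over $G$, the indices and the noise. Let $X_m$ denote the first $m$ rows of $X$, and $K_m=X_mX_m^\top/d$. A superscript $(j)$ denotes block $j$. For fixed $\omega$, Bayes' formula shows that $b_t$ is a function of $X_{t-1}G$ and $y_1,\dots,y_{t-1}$.

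**Lemma C.4 (Staircase).** Fix $\omega$, and put $a_j=1/4+(j-1)\delta$. For $t$ in epoch $j$,
$$\mathbb E(\|b_t\|^2-a_j)^2\le4\delta^2,\qquad \mathbb E(\langle b,b_t\rangle-a_j)^2\le4\delta^2.\tag{8}$$
If $t$ is a middle position, then also
$$\mathbb E\big(\|b_t\|^2-a_j-(1-\omega_j)\delta\big)^2\le(\delta/100)^2.\tag{9}$$

*Proof.* Let $m=t-1$ and $\varepsilon_l=2\exp\big(-\delta(m-n_l)^2/(512T)\big)$. We first show that every block $l$ with $|m-n_l|\ge\Delta$ satisfies
$$\mathbb E\big\|b_t^{(l)}-\mathbf 1\{n_l<m\}\,b^{(l)}\big\|^2\le4\delta\varepsilon_l.\tag{10}$$

*One block as a channel code.* The vectors $U_{l,i}=\sqrt\delta X_mg_{l,i}$ are i.i.d. $\mathcal N(0,\delta K_m)$. Call $(U_{l,i})_{i\le M_l}$ codebook $l$. Let $Y_{J+1}=(\epsilon_1,\dots,\epsilon_m)$ and $Y_l=U_{l,i_l}+Y_{l+1}$. The label vector is $Y_1+X_mg_0/2$. The vector $Y_{l+1}$ has law $\mathcal N(0,I+(J-l)\delta K_m)$, and is independent of codebook $l$ and $i_l$. Thus $Y_l$ is the output of a random code on an additive Gaussian channel.

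Diagonalize $K_m$, whose eigenvalues $\lambda_s$ lie in $[1-\eta,1+\eta]$. Coordinate $s$ has signal-to-noise ratio $\zeta_s=\delta\lambda_s/(1+(J-l)\delta\lambda_s)$. Its information density is $\frac12\log(1+\zeta_s)+\frac12(\alpha^2-\alpha'^2)$, where $\alpha$ and $\alpha'$ are the standardized output and noise. They have correlation $(1+\zeta_s)^{-1/2}$, and $\alpha-\alpha'$ is independent of $\alpha+\alpha'$. So the total information density is distributed as
$$\bar\imath+\sum_{s\le m}\rho_s\xi_s\xi_s',\qquad \rho_s^2=\frac{\zeta_s}{1+\zeta_s}\le2\delta,\qquad|\bar\imath-mr_l|\le\frac{T\delta\eta}2\le\frac{\delta\Delta}{80},$$
where the $\xi_s,\xi_s'$ are independent standard normals.

Put $\gamma=\delta|m-n_l|/8$. For large $T$, the difference $\bar\imath-\log M_l$ has the sign of $m-n_l$, and its magnitude is at least
$$\delta|m-n_l|/3-\delta\Delta/80-\log2\ge2\gamma .$$
For $z^2\le1/2$ we have $\mathbb Ee^{z\xi\xi'}=(1-z^2)^{-1/2}\le e^{z^2}$. Chernoff's bound, with parameter $\gamma/(4T\delta)\le1$, shows that each tail of $\sum_s\rho_s\xi_s\xi'_s$ beyond $\gamma$ has probability at most $e^{-\gamma^2/(8T\delta)}=\varepsilon_l/2$. Also $e^{-\gamma/2}\le\varepsilon_l/2$.

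Hence bound (a) of Lemma D.3 is at most $\varepsilon_l$ when $n_l\le m-\Delta$. Bounds (b) and (c) are at most $\varepsilon_l$ when $n_l\ge m+\Delta$.

*Blocks past their threshold.* Suppose $n_l\le m-\Delta$. Subtract $X_mg_0/2$ from the labels, then decode and subtract blocks $1,\dots,l$ in order. A union bound over the first error shows that this fails with probability at most $\sum_{k\le l}\varepsilon_k$. The sum is at most $2\varepsilon_l$, because the thresholds are at least $2\Delta$ apart and $\Lambda\ge\Lambda_0$. A wrong index has squared error $2\delta$. The posterior mean does at least as well as this decoder, which proves (10).

*Blocks before their threshold.* Suppose $n_l\ge m+\Delta$. We claim that for each $k>l$, the joint law of $Y_k$ and the collection of codebooks $k,\dots,J$ is within $\sum_{k'\ge k}\varepsilon_{k'}$ of the product of their two laws, in total variation.

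This is trivial for $k=J+1$. Given the claim for $k+1$, replace $Y_{k+1}$ by an independent copy, at cost $\sum_{k'>k}\varepsilon_{k'}$. Then Lemma D.3(c) makes $Y_k$ independent of codebook $k$, at further cost $\varepsilon_k$. This proves the claim.

Now consider any estimator of $i_l$ from $X_mG$ and the labels, and give it $i_1,\dots,i_{l-1}$ as well. Its information consists of $Y_l$, codebooks $l,\dots,J$, and independent randomness. By the claim for $k=l+1$ and Lemma D.3(b), it succeeds with probability at most $\sum_{k\ge l}\varepsilon_k\le2\varepsilon_l$. A draw from the posterior is such an estimator, and its success probability is $\mathbb E\|b_t^{(l)}\|^2/\delta$. This proves (10).

*Summing the blocks.* Coordinate $0$ contributes $1/4$ to both $\|b_t\|^2$ and $\langle b,b_t\rangle$. Each block contributes a number in $[0,\delta]$ to each. Since $\|b_t^{(l)}\|\le\|b^{(l)}\|=\sqrt\delta$, inequality (10) puts either contribution within $4\delta\sqrt{\varepsilon_l}$ of $\delta\mathbf 1\{n_l<m\}$ in $L^2$.

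In epoch $j$ we have $|m-n_l|\ge|l-j|\Delta$ for $l\ne j$. At middle positions we also have $|m-n_j|\ge\Delta$. For all these blocks,
$$\varepsilon_l\le2\exp\big(-\Lambda\max\{1,|l-j|\}^2/512\big),$$
so their $L^2$ errors sum to at most $\delta/100$ when $\Lambda_0$ is large. Minkowski's inequality gives (9). Bounding the contribution of block $j$ by $\delta$ gives (8). ∎

**Lemma C.5 (The steps are hidden).** If $\kappa$ is small enough, then $J^{-1}\sum_jq_j\ge1/4$.

*Proof.* Fix $\omega$ and a position $t$ in epoch $j$. Let $P$ be the projection onto the span of $x_1,\dots,x_{t-1}$. Let $\mathcal Z_t$ be generated by $X_{t-1}G$, $b$ and $y_1,\dots,y_{t-1}$. It determines $PG$, $b_t$ and all earlier pairs $(y_s,y_s^*)$. The matrix $(I-P)G$ is independent of it. Therefore, given $\mathcal Z_t$, the pair $(y_t,y_t^*)$ has law $\mathcal N(\mu_t,\Gamma_t)$, where
$$\mu_t=\begin{pmatrix}x_t^\top Pw\\x_t^\top Pw_t\end{pmatrix},\qquad
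\Gamma_t=\begin{pmatrix}1&0\\0&0\end{pmatrix}+\tau_t\begin{pmatrix}\|b\|^2&\langle b,b_t\rangle\\\langle b,b_t\rangle&\|b_t\|^2\end{pmatrix},$$
and $\tau_t=\|(I-P)x_t\|^2/d$.

Because $X$ is good, $\tau_t=1/(K_t^{-1})_{tt}\in[1-\eta,1+\eta]$. The vector $z=X_{t-1}x_t/d$ has norm at most $\eta$, so $\|Px_t\|^2/d=z^\top K_{t-1}^{-1}z\le2\eta^2$. By Jensen's inequality,
$$\mathbb E\|\mu_t\|^2\le2\,\mathbb E(x_t^\top Pw)^2=2\|b\|^2\|Px_t\|^2/d\le2\eta^2 .$$

Define $\bar\Gamma_t$ from $\Gamma_t$ by replacing $\tau_t$ with $1$, and both $\langle b,b_t\rangle$ and $\|b_t\|^2$ with $a_j$. It is deterministic and does not depend on $\omega$. Because of coordinate $0$, the Gram matrices in $\Gamma_t$ and $\bar\Gamma_t$ dominate $\frac14\mathbf 1\mathbf 1^\top$. So the eigenvalues of $\Gamma_t$ and $\bar\Gamma_t$ lie in $[1/8,3]$. The Gaussian divergence formula and (8) give
$$\mathbb E\,D_{\rm kl}\big(\mathcal N(\mu_t,\Gamma_t)\,\|\,\mathcal N(0,\bar\Gamma_t)\big)\le C\,\mathbb E\big[\|\mu_t\|^2+\|\Gamma_t-\bar\Gamma_t\|_F^2\big]\le C_1\delta^2,$$
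where $C_1$ does not depend on $\kappa$ or $\beta$.

Let $Q=\bigotimes_t\mathcal N(0,\bar\Gamma_t)$. The law of $(y_t,y_t^*)$ given the earlier pairs is a mixture of its laws given $\mathcal Z_t$. By the chain rule and convexity,
$$D_{\rm kl}(\mathbb P_{O\mid\omega}\,\|\,Q)\le C_1T\delta^2=C_1\kappa^2J .$$
Choose $\kappa$ with $C_1\kappa^2\le1/10$. The bits of $\omega$ are independent, so the mutual informations satisfy
$$\sum_jI(\omega_j;O)\le I(\omega;O)\le J/10 .$$
Let $H_2$ be the binary entropy in nats. Fano's inequality and concavity give $H_2(J^{-1}\sum_jq_j)\ge\log2-1/10>H_2(1/4)$. ∎

## D Technical Lemmas

The following facts are standard.

**Lemma D.1 (Exponential weights).** Let $(\mathcal G_t)$ be a filtration. Let $B_t\in\{0,1\}$ be $\mathcal G_{t+1}$-measurable, with $p_t=\mathbb E[B_t\mid\mathcal G_t]$, for $t$ in a finite interval. Take countably many deterministic sequences $a$ with values in $[0,1]$, and suppose $\sum_ae^{-L(a)}\le1$. Let $\hat p_t$ be the average of the $a_t$ with weights proportional to $\exp\big(-L(a)-\frac12\sum_{s<t}(a_s-B_s)^2\big)$. Then
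$$\mathbb E\sum_t(\hat p_t-p_t)^2\le\mathbb E\inf_a\Big\{2\sum_t(a_t-p_t)^2+3L(a)\Big\}.$$

*Proof.* Squared loss on $[0,1]$ is $\frac12$-exp-concave. So $\sum_t(\hat p_t-B_t)^2\le\sum_t(a_t-B_t)^2+2L(a)$ for every $a$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3). By Hoeffding's lemma,
$$W=\sum_a\exp\Big(-L(a)+\sum_t\big[4(a_t-p_t)(p_t-B_t)-2(a_t-p_t)^2\big]\Big)$$
has expectation at most one. Each summand is at most $W$. Hence, simultaneously for all $a$,
$$\sum_t\big[(\hat p_t-B_t)^2-(p_t-B_t)^2\big]\le2\sum_t(a_t-p_t)^2+\tfrac52L(a)+\tfrac12\log W .$$
Take the infimum over $a$ and then expectations. ∎

**Lemma D.2 (van der Vaart and Wellner, 1996, Theorem 2.7.5).** For every $r>0$, the nondecreasing sequences in $[0,B]^N$ have a Euclidean $r$-net of log-size at most $CB\sqrt N/r$.

**Lemma D.3 (Random codes; Shannon, 1957; Verdú and Han, 1994; Cuff, 2013).** Let $U_1,\dots,U_M$ be i.i.d. channel inputs, and let $i$ be an independent uniform index. Let $Y$ be the output on input $U_i$, with conditional density $p(y\mid u)$ and marginal density $p(y)$. Put $\imath=\log\big(p(Y\mid U_i)/p(Y)\big)$. A decoder guesses $i$ from $Y$ and the codebook. For every $\gamma>0$:

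(a) some decoder errs with probability at most $\mathbb P(\imath\le\log M+\gamma)+e^{-\gamma}$;

(b) every decoder, possibly randomized, succeeds with probability at most $\mathbb P(\imath>\log M-\gamma)+e^{-\gamma}$;

(c) the joint law of the codebook and $Y$ is within $\mathbb P(\imath>\log M-\gamma)+e^{-\gamma/2}$ of the product of their laws, in total variation.

*Proof.* Let $Z_k=p(Y\mid U_k)/p(Y)$. For (a), output any $k$ with $Z_k>Me^\gamma$. By Markov's inequality, each wrong index qualifies with probability at most $e^{-\gamma}/M$.

For (b), on the event $\imath\le\log M-\gamma$, bound $p(y\mid U_i)/M$ by $e^{-\gamma}p(y)$. Then integrate over the disjoint decoding regions.

For (c), the distance equals $\frac12\mathbb E|M^{-1}\sum_kZ_k-1|$ under the product law. Split each $Z_k$ according to whether it exceeds $Me^{-\gamma}$, and center both parts given $Y$. The average of the small parts has conditional variance at most $e^{-\gamma}$. The centered average of the large parts has $L^1$ norm at most $2\,\mathbb P(\imath>\log M-\gamma)$. ∎
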